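# The Critical Ratio of Dimension to Sample Size for Counting Nongaussian Components

Claude

*Autonomous unpublished manuscript*

This article determines when the number of nongaussian components in high-dimensional data can be found. The data are $N$ observations of an unknown invertible affine mixture of $d$ independent sources, with $d/N\to\gamma\in(0,1)$. A fixed number of the sources are nongaussian, with fixed laws that have finite fourth moments. To each source law we attach an explicit critical ratio, defined through the negentropy of the source after gaussian noise is added. A single randomized selector, which knows neither the laws nor the mixing matrix, is consistent whenever $\gamma$ is below the critical ratio of every nongaussian source. It takes exponential time. If $\gamma$ exceeds the critical ratio of a source with finite negentropy, then no selector is consistent uniformly over mixing matrices, even when the laws are known. Among sources bounded by $B$ standard deviations, the smallest critical ratio is asymptotic to $\mathbb P(|z|>B)/\log B$ as $B\to\infty$, where $z$ is standard normal.

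## 1 Introduction

This article finds the number of observations per variable that is needed to count the nongaussian directions in a data set.

Koch and Naito (2007) asked for an objective, model-free rule for choosing the informative dimension. They adjusted the maximal skewness and kurtosis of principal component scores for their bias under a gaussian null. In simulations they judged the rule by whether it returned the number of nongaussian sources in a linear mixture. They found that the answer depends on the sample size, and that some sources with compact support escape both indices. The use of the support was left as an open topic.

These findings raise a question about the problem itself. When a source is missed, is the index at fault, or are there too few observations for any method? For fixed $d$, tests for the nongaussian dimension are available (Nordhausen, Oja, Tyler, & Virta, 2017; Jin, Risk, & Matteson, 2019). When $d$ is proportional to $N$, gaussian data have markedly nongaussian projections (Bickel, Kur, & Nadler, 2018), and samples of order $d$ are known to be needed for estimating sources (Auddy & Yuan, 2023). We identify the exact constant for the counting problem, for source laws with finite fourth moment and finite negentropy. We also show that one selector attains this constant for all such laws.

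Our model for the independent observations is

$$X_a=\mu+A\begin{pmatrix}S_a\\ G_a\end{pmatrix},\qquad a=1,\dots,N. \tag{1.1}$$

The vector $\mu$ and the invertible $d\times d$ matrix $A$ are unknown. The vector $G_a$ is standard gaussian in $\mathbb R^{d-m}$ and independent of $S_a$. Unless stated otherwise, the $m$ coordinates of $S_a$ are independent, with nongaussian laws $P_1,\dots,P_m$ that have mean zero, variance one and finite fourth moment. In limits, $m$ and the $P_j$ are fixed and $d/N\to\gamma\in(0,1)$.

We write $X$, $S$ and $G$ for the matrices with these vectors as rows. The centering matrix $H$ projects $\mathbb R^N$ onto $\mathbf 1^\perp$, which has dimension $n=N-1$. For a matrix $T$ with $N$ rows, $\Pi_T$ is the projection onto the column space of $HT$. The Frobenius norm, operator norm and least singular value are $|\cdot|$, $\|\cdot\|$ and $s_{\min}$. Kullback-Leibler divergence is $\mathrm{KL}$, and $z$ is a standard normal variable.

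Section 2 describes the selector, and section 3 states the main results. Section 4 treats compact support, and section 5 discusses related work. The proofs are in appendix A.

## 2 Propose-Validate Algorithm

**2.1 Outline.** For each trial dimension $k$ there are two steps.

**Propose.** From most of the data, draw a long list of $k$-dimensional projections, giving every possible histogram the same number of draws.

**Validate.** On the remaining data, check whether some listed projection has no gaussian direction.

**2.2 Algorithm in Detail.** Do the following for each $1\le k\le d$ and $2\le i\le N$. Hold out the last $h=\lfloor N/i\rfloor$ observations. Let $X_0$ contain the other $N_0=N-h$, and let $H$ have order $N_0$. Put $M=N_0-1-d$ and $\beta=1-1/i$. Skip the pair $(k,i)$ if $M<1$ or if $HX_0$ has rank less than $d$.

1. Let the rows of $\Omega$ be a uniformly random orthonormal basis of the orthogonal complement, in $\mathbf 1^\perp$, of the columns of $HX_0$. Independently, let $D$ be a standard $M\times M$ Wishart matrix with $N_0-1-k$ degrees of freedom, and let $W$ have $M$ independent $N(0,H)$ rows. Put
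$$\Phi=\sqrt\beta\,D^{1/2}\Omega+\sqrt{1-\beta}\,W. \tag{2.1}$$

2. A *template* is an $N_0\times k$ matrix with entries in $\{j/\ell:j\in\mathbb Z,\ |j|\le\ell^2\}$, where $\ell=\lceil\log N\rceil$. Two templates have the same *type* if they differ by a permutation of rows. From each type draw $\lceil\exp(N/i^2)\rceil$ templates independently, with probabilities proportional to
$$w(T)=\exp\Big\{-\frac{\beta}{2(1-\beta)}|\Phi\Pi_T|^2\Big\}. \tag{2.2}$$
Let $K$ be the total number of draws.

3. For each drawn $T$, let $\Gamma$ be the $d\times k$ matrix that minimizes $|HT-HX_0\Gamma|$.

4. For $v\in\mathbb R^k\setminus\{0\}$, take the empirical distribution of $v^\top\Gamma^\top X_a$ over the held-out observations. Let $\Delta(T)$ be the infimum of its Kolmogorov distance from a normal law, over all such $v$ and all normal laws, including point masses. Accept $k$ if some drawn $T$ has
$$\Delta(T)>t_{k,i}:=\Big\{\frac{\log(2^{k+i+1}NK)}{2h}\Big\}^{1/2}.$$

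The selector $\hat m$ is the largest $k$ accepted for some $i$, or zero if there is none. It is invariant under invertible affine transformations of the observations.

## 3 Selection of the Dimension

**3.1 The Critical Ratio.** Let $s$ have a standardized law $P$ and be independent of $z$. The negentropy of $P$ is $J_P=\mathrm{KL}(P\,\|\,N(0,1))$. Let $J_P(r)$ be the negentropy of $(\sqrt r\,s+z)/\sqrt{1+r}$. Define

$$b_\gamma(r)=\frac12\log(1+r)-\frac{1-\gamma}{2}\log\Big(1+\frac{r}{1-\gamma}\Big)$$

and

$$\gamma^*(P)=\sup\{\gamma\in[0,1):\ J_P(r)>b_\gamma(r)\text{ for some }r>0\}. \tag{3.1}$$

The function $b_\gamma$ plays the part of a bias adjustment. It increases with $\gamma$ and vanishes at $\gamma=0$, so $\gamma^*(P)>0$ for every nongaussian $P$.

**3.2 Null Structure.** Let $E$ be the column space of $HX$. Affine invariant selectors depend on the data only through $E$. For gaussian data, $E$ is a uniformly random $d$-dimensional subspace of $\mathbf 1^\perp$. In model 1.1, given $S$ with $HS$ of full rank, it is uniform among the subspaces that contain the columns of $HS$.

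The *reduced model* is model 1.1 with $P_1$ replaced by $N(0,1)$. It has $m-1$ nongaussian sources.

**3.3 Theoretical Results.**

**Theorem 1.** *(a) For every $N$ and $d$, and for any law of $S_a$ on $\mathbb R^m$, we have $\mathbb P(\hat m>m)\le1/N$. No moments and no independence among the coordinates of $S_a$ are needed.*

*(b) If $\gamma<\min_j\gamma^*(P_j)$, then $\mathbb P(\hat m=m)\to1$ uniformly in $\mu$ and $A$.*

**Theorem 2.** *Suppose that $J_{P_1}<\infty$ and $\gamma>\gamma^*(P_1)$.*

*(a) The total variation distance between the laws of $E$ in model 1.1 and in the reduced model tends to zero.*

*(b) Let $\tilde m$ be any selector, invariant or not, which may depend on $P_1,\dots,P_m$. If $\inf_{\mu,A}\mathbb P(\tilde m=m-1)\to1$ in the reduced model, then $\inf_{\mu,A}\mathbb P(\tilde m=m)\to0$ in model 1.1.*

We can apply theorem 2(a) in turn to each source with $\gamma^*(P_j)<\gamma$, and then apply theorem 1. This shows what $\hat m$ estimates when the sample is too small.

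**Corollary.** *If every $P_j$ has finite negentropy and $\gamma^*(P_j)\ne\gamma$, then $\hat m$ converges in probability to $\#\{j:\gamma^*(P_j)>\gamma\}$.*

Thus each source has its own threshold, and strong sources neither mask nor reveal weak ones. The assumptions hold for the beta, bimodal and exponential sources simulated by Koch and Naito.

## 4 Sources with Compact Support

The mutual information between $s$ and $\sqrt r\,s+z$ is $\frac12\log(1+r)-J_P(r)$. It is bounded in $r$ if $P$ has finite support, and then $\gamma^*(P)=1$. An example is the law with masses $1/6,2/3,1/6$ at $-\sqrt3,0,\sqrt3$, whose skewness and excess kurtosis both vanish.

The next result shows what a bound on the support alone guarantees.

**Theorem 3.** *Let $\mathcal P_B$ be the class of standardized laws on $[-B,B]$. As $B\to\infty$,*

$$\inf_{P\in\mathcal P_B}\gamma^*(P)=(1+o(1))\,\frac{\mathbb P(|z|>B)}{\log B}.$$

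*A truncated normal law attains the right-hand side.*

So compact support can always be exploited with a sample proportional to $d$. The worst-case constant, however, grows faster than $e^{B^2/2}$.

## 5 Related Approaches

The closest work falls into three groups.

The first concerns projection pursuit in proportional dimension. Bickel et al. (2018), Montanari and Zhou (2022), and Huang, Sellke, and Sun (2026) study which projections of gaussian data exist or can be computed. Mukherjee, Mukherjee, and Ghoshdastidar (2023) give sufficient conditions for recovering a nongaussian subspace. Auddy and Yuan (2023) give optimal rates for independent component analysis up to constants, and Urbanczik (2003) gives a nonrigorous replica analysis. For suitable discrete sources, lattice methods succeed with about $d$ observations (Zadik, Song, Wein, & Bruna, 2022), in agreement with $\gamma^*=1$. To our knowledge, no earlier result gives matching constants for general source laws and unknown covariance.

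The second concerns covariance matrices with a negative spike, of which equation 2.1 is an instance. Their connection with vectors planted in a subspace appears in Bandeira, Kunisky, and Wein (2020). Perry, Wein, Bandeira, and Moitra (2018) bound detection thresholds in this model by second moments. El Alaoui, Krzakala, and Jordan (2020) prove contiguity up to the exact threshold for spiked Wigner matrices. Second moments restricted to small overlaps, which we use for theorem 2, appear in Bandeira et al. (2022).

The third concerns exact formulas for mutual information (Reeves & Pfister, 2019; Barbier, Krzakala, Macris, Miolane, & Zdeborová, 2019). Lemmas 2 and 3 adapt the interpolation method of Barbier and Macris (2019) and the Hamilton-Jacobi viewpoint of Mourrat (2020). Lemma 1 is related to the inequality of Zamir and Feder (1993), and its proof is in the style of Verdú and Guo (2006).

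## 6 Conclusion

For a fixed number of independent sources with finite fourth moments and finite negentropy, equation 3.1 gives the boundary between solvable and unsolvable dimension selection. Ignorance of the source laws does not move this boundary.

We have not treated $\gamma=\gamma^*$, growing $m$, or the converse for laws of infinite negentropy. The selector is a benchmark and is too slow for practical use. Lower bounds for restricted classes of algorithms (Diakonikolas, Kane, & Stewart, 2017) suggest that fast methods cannot reach the boundary in general.

## Appendix A: Proofs of the Theoretical Results

### A.1 Gaussian Side Information

Let $Y=SR^{1/2}+Z$, where $R\succeq0$ is $m\times m$ and $Z$ is standard gaussian and independent of $S$ and of any further data $\mathcal D$. Write $\langle\cdot\rangle$ for the posterior mean given $(Y,\mathcal D)$, and $C$ for the posterior covariance of the vectorized $S$.

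We use the following facts, valid under finite fourth moments (Guo, Shamai, & Verdú, 2005; Payaró & Palomar, 2009; Reeves, Pfister, & Dytso, 2018).

- The mutual information $\mathcal I(S;Y\mid\mathcal D)$ has gradient $\frac12\mathbb E(S-\langle S\rangle)^\top(S-\langle S\rangle)$ in $R$.
- It is twice continuously differentiable for $R\succ0$. Its second derivative in a direction $R'$ is $-\frac12\mathbb E\operatorname{tr}[\{(R'\otimes I)C\}^2]\le0$.
- Increasing $R$ is equivalent to adding an independent observation, so the gradient decreases in the order $\preceq$.

For one row of $S$ and no further data, put $\psi(R)=\frac12\operatorname{tr}R-\mathcal I(S;Y)$. Let $\psi_j$ be the scalar version for $P_j$. Comparison with the best linear estimator gives

$$R(I+R)^{-1}\preceq2\nabla\psi(R)\preceq I. \tag{A.1}$$

**Lemma 1.** *If $R=\sum_lr_lo_lo_l^\top$ with $o_1,\dots,o_m$ orthonormal, then $\psi(R)\le\sum_{j,l}o_l(j)^2\psi_j(r_l)$. Equality holds for diagonal $R$.*

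**Proof of Lemma 1.** Put $R_\tau=\sum_l\min(r_l,\tau)o_lo_l^\top$. Since $R_\tau\preceq\tau I$ and the sources are independent,
$$\nabla\psi(R_\tau)\preceq\nabla\psi(\tau I)=\operatorname{diag}(\psi_j'(\tau)).$$
Insert this in $\psi(R)=\sum_l\int_0^{r_l}o_l^\top\nabla\psi(R_\tau)o_l\,d\tau$. The diagonal case follows from independence. ∎

### A.2 An Auxiliary Model

Fix $\beta\in(0,1)$ and put $\zeta=1-\beta$. Given $S$, let $\Phi$ have $M\le N$ independent $N(0,H-\beta\Pi_S)$ rows, and take $\mathcal D=\Phi$. Let $\mathcal Z$ be the likelihood ratio of $(\Phi,Y)$ against independent $N(0,H)$ rows and an independent standard gaussian $Y$. Put

$$F_M(R)=\frac1N\mathbb E\log\mathcal Z,\qquad \hat Q=\frac1N\langle S\rangle^\top\langle S\rangle,\qquad Q_M(R)=\mathbb E\hat Q.$$

By section A.1, $F_M$ is convex, $2\nabla F_M=Q_M$ and $F_0=\psi$. Also $0\preceq Q_M\preceq Q_{M+1}\preceq I$. Let $S^1,S^2$ be independent posterior draws. The pair $(S,S^1)$ has the same law as $(S^1,S^2)$.

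**Lemma 2.** *For every compact set $\mathcal K$ of positive definite matrices,*

$$\max_{M\le N}\int_{\mathcal K}\mathbb E\big\langle|N^{-1}S^{1\top}S^2-Q_M(R)|\big\rangle\,dR\to0.$$

**Proof of Lemma 2.** All bounds below are uniform in $M$.

*1. Concentration of $\log\mathcal Z$.* Write $\log\mathcal Z=\frac12|Y|^2-\frac12Mm\log\zeta-\Xi$. Here $e^{-\Xi}$ is the prior mean, over $S'$, of $e^{-\mathcal H(S')}$, where

$$\mathcal H(S')=\frac{\beta}{2\zeta}|\Phi\Pi_{S'}|^2+\frac12|Y-S'R^{1/2}|^2+\frac M2(m-\operatorname{rank}\Pi_{S'})\log\frac1\zeta\ge0.$$

The squared gradient of $\mathcal H$ in $(\Phi,Y)$ is $O(\mathcal H)$. Also $\langle\mathcal H\rangle\le\Xi$, because the difference is the divergence of the posterior from the prior. Hence $|\nabla\Xi|^2=O(\Xi)$, so $\sqrt\Xi$ is Lipschitz with a constant that depends only on $\beta$. Jensen's inequality gives $\mathbb E\Xi=O(N)$.

Represent $\Phi$ as $W\{H-(1-\sqrt\zeta)\Pi_S\}$ with $W$ standard gaussian. The gaussian Poincaré inequality gives $\operatorname{Var}(\sqrt\Xi\mid S)=O(1)$. The function $\mathbb E(\sqrt\Xi\mid S)$ is invariant under row permutations. It changes by $O(\sqrt N|\Pi_S-\Pi_{S'}|+|S-S'|)$ when $S$ is replaced by $S'$.

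Empirical laws converge in quadratic Wasserstein distance. So two independent copies of $S$ can be permuted to make $|S-S'|=o_P(\sqrt N)$, and then $|\Pi_S-\Pi_{S'}|=o_P(1)$. Together with the law of large numbers for $|Y|^2$, this shows that $N^{-1}\log\mathcal Z$ is within $o_P(1)$ of a deterministic number, uniformly for bounded $R$.

*2. Posterior fluctuations.* The second derivative of $F_M$ in the direction $I$ is $\mathbb E|C|^2/(2N)$, and the first derivative is bounded. So $\int_{\mathcal K}\mathbb E|C|^2dR=O(N)$. Each entry of $S^{1\top}S^2-N\hat Q$ has posterior second moment at most $|C|^2+2|C|\,|\langle S\rangle|^2$. By the Cauchy-Schwarz inequality, the lemma holds with $\hat Q$ in place of $Q_M$.

*3. Fluctuations of $\hat Q$.* Fix a unit vector $v$ and $\eta>0$. Observe in addition $tSv+B_t$ for $0\le t\le\eta$, where $B$ is a Brownian motion in $\mathbb R^N$. By sufficiency, the experiment at time $t$ is equivalent to that with parameter $R+tvv^\top$. Let $x_t$ be the posterior mean of $Sv$ and $\mathcal Z_t$ the likelihood ratio. The innovation formula gives

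$$\log\mathcal Z_\eta-\log\mathcal Z_0=\int_0^\eta x_t\cdot d\tilde B_t+\frac12\int_0^\eta|x_t|^2dt$$

for a Brownian motion $\tilde B$. The stochastic integral has variance at most $N\eta$. By step 1, $(N\eta)^{-1}\int_0^\eta|x_t|^2dt$ is therefore within $o_P(1)$ of a deterministic number. It is bounded in $L^2$, so its $L^1$ distance from its mean tends to zero.

Since $x_t$ is a martingale,

$$N^{-1}\mathbb E\big||x_t|^2-|x_0|^2\big|\le2\big[v^\top\{Q_M(R+\eta vv^\top)-Q_M(R)\}v\big]^{1/2}.$$

The function $v^\top Q_Mv$ is bounded and monotone in the direction $vv^\top$, so the expression in square brackets has integral $O(\eta)$ over $\mathcal K$. Hence
$$\limsup_N\int_{\mathcal K}\mathbb E|v^\top(\hat Q-Q_M)v|\,dR=O(\sqrt\eta).$$
Let $\eta\to0$, and use finitely many $v$ to recover the symmetric matrix. ∎

For $\delta\in(0,1)$ define

$$c(r)=\frac r{2\beta}-\frac\delta2\log\Big(1+\frac r{\beta\delta}\Big).$$

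This is nonnegative and decreasing in $\beta$. At $\beta=1$,

$$\psi_j(r)-c(r)=J_{P_j}(r)-b_{1-\delta}(r). \tag{A.2}$$

**Lemma 3.** *If $M/N\to\delta\in(0,1)$, then uniformly for bounded $R_0\succeq0$,*

$$F_M(R_0)\to F(R_0):=\max_{R\succeq0}\{\psi(R_0+R)-\operatorname{tr}c(R)\}.$$

**Proof of Lemma 3.** The maximum is attained because $\beta<1$. Put
$$f(Q)=-\tfrac12\log\det(I-\beta Q)-\tfrac\beta2\operatorname{tr}Q.$$
This function is convex. On $0\preceq Q\preceq I$ its gradient is bounded and positive semidefinite. For $R\succeq0$,

$$f^*(R):=\sup_{\beta Q\prec I}\{\tfrac12\operatorname{tr}RQ-f(Q)\}=\frac{\operatorname{tr}R}{2\beta}-\frac12\log\det(I+R/\beta),$$

and the supremum is attained when $R=2\nabla f(Q)$. Note that $\delta f^*(R/\delta)=\operatorname{tr}c(R)$.

*1. Adding one row.* Let $U$ be $N\times m$, with columns in $\mathbf 1^\perp$ and $\|U\|\le1$. Let $\ell_U$ be the density of $N(0,H-\beta UU^\top)$ with respect to $N(0,H)$. Integration against the latter law gives

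$$\int\ell_U\ell_{U'}=\det(I-\beta^2U^\top U'U'^\top U)^{-1/2},\qquad\int\ell_U\log\ell_U=f(U^\top U). \tag{A.3}$$

Take $U=HS(S^\top HS)^{-1/2}$, with a generalized inverse if needed. Then $UU^\top=\Pi_S$ and $|U-S/\sqrt N|=o_P(1)$. By the chain rule,

$$N(F_{M+1}-F_M)=\mathbb E\int\langle\ell_U\rangle\log\langle\ell_U\rangle.$$

Expand $\int(\langle\ell_U\rangle-\ell_{\langle U\rangle})^2$ by equation A.3. The three terms have coefficients $1,-2,1$. They evaluate the same bounded continuous function at $U^{1\top}U^2$, at $U^{1\top}\langle U\rangle$ and at $\langle U\rangle^\top\langle U\rangle$. All three matrices approach $Q_M$ in the sense of lemma 2, so the integral tends to zero in the same sense.

The functional $\int p\log p$ is bounded and uniformly continuous on sets of densities bounded in $L^2$. Hence

$$\max_{M<N}\int_{\mathcal K}|N(F_{M+1}-F_M)-f(Q_M)|\,dR\to0.$$

Let $\tilde F(t,R)$ interpolate $F_M(R)$ linearly in $t=M/N$, and put $Q=2\nabla\tilde F$. Since $\sum_M|Q_{M+1}-Q_M|\le m$, we obtain

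$$\partial_t\tilde F=f(Q)+e_N,\qquad\int_0^1\!\!\int_{\mathcal K}|e_N|\to0.$$

*2. Integration along paths.* For any path $R_\tau$ that starts at $R_0\succ0$ and has $\dot R_\tau\succeq0$,

$$\tilde F(\delta,R_0)=\psi(R_\delta)-\int_0^\delta\{\tfrac12\operatorname{tr}\dot R_\tau Q-f(Q)\}\,d\tau+\int_0^\delta e_N\,d\tau, \tag{A.4}$$

where $Q$ and $e_N$ are evaluated at $(\delta-\tau,R_\tau)$. We average this identity over $R_0$ in a small closed ball of positive definite matrices.

For the lower bound take $R_\tau=R_0+\tau R/\delta$ with $R\succeq0$ fixed. The middle integral is at most $\operatorname{tr}c(R)$, and the averaged error tends to zero.

For the upper bound solve $\dot R_\tau=2\nabla f(Q)$. The paths stay in a fixed compact set of positive definite matrices. The middle integral equals $\int_0^\delta f^*(\dot R_\tau)\,d\tau$, which is at least $\operatorname{tr}c(R_\delta-R_0)$ by convexity. So the first two terms of equation A.4 sum to at most $F(R_0)$.

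The divergence of the vector field is four times the trace of the product of the Hessians of $f$ and $\tilde F$. Both are positive semidefinite, so the divergence is nonnegative. The flow is therefore injective with Jacobian at least one, and the averaged error again tends to zero.

The functions $\tilde F$ and $F$ are Lipschitz uniformly in $N$. Shrinking the ball proves convergence at each $R_0\succ0$. The Lipschitz bound extends it uniformly to bounded sets of $R_0\succeq0$. ∎

The next lemma shows that the posterior detects all the sources together.

**Lemma 4.** *Let $M/N\to\delta\in(0,1)$, and suppose that $\phi_j:=\max_r\{\psi_j(r)-c(r)\}\ge2a>0$ for every $j$. Put $a'=a/(1+2a)$. Let $\mathcal T$ be deterministic sets with $\mathbb P(S\in\mathcal T)\to1$, and let*

$$\mathcal A=\{S'\in\mathcal T:s_{\min}(S^\top HS')\ge a'N\}.$$

*If $\nu$ is the posterior given $\Phi$ alone, then $N^{-1}\log\nu(\mathcal A)\to0$ in probability.*

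**Proof of Lemma 4.** Fix $0<\varepsilon\le a/m$. Let $0\preceq R_0\preceq2\varepsilon I$, and let $R^*$ attain $F(R_0)$. Diagonal matrices show that $F(R_0)\ge\sum_j\phi_j$.

Let $r_*$ be the least eigenvalue of $R^*$. Apply equation A.1 to remove $R_0$, and then apply lemma 1. Bound $\psi_j-c$ by $r_*/2$ at $r_*$, and by $\phi_j$ at the other eigenvalues. This gives

$$F(R_0)\le a+\sum_j\phi_j-2a+r_*/2.$$

Hence $r_*\ge2a$. By equation A.1, for every unit vector $v$,

$$F(R_0+\varepsilon vv^\top)-F(R_0)\ge\psi(R_0+\varepsilon vv^\top+R^*)-\psi(R_0+R^*)\ge\varepsilon a'.$$

Now let $\varepsilon I\preceq R\preceq2\varepsilon I$, and take $R_0=R-\varepsilon vv^\top$. Convexity of $F_M$ and lemma 3 give $Q_M(R)\succeq(2a'-o(1))I$, uniformly in this range.

By lemma 2 we can choose $R=R_N$ in this range so that $N^{-1}S^\top S^1-Q_M(R)=o_P(1)$. Centering changes this matrix by $o_P(1)$. So the posterior $\nu_Y$ given $(\Phi,Y)$ has $\nu_Y(\mathcal A)\to1$ in probability. Finally,

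$$\nu_Y(\mathcal A)\log\frac1{\nu(\mathcal A)}\le\mathrm{KL}(\nu_Y\|\nu)+\log2,\qquad\mathbb E\,\mathrm{KL}(\nu_Y\|\nu)=\mathcal I(S;Y\mid\Phi)\le Nm\varepsilon.$$

Since $\nu(\mathcal A)$ does not depend on $\varepsilon$, Markov's inequality and $\varepsilon\to0$ finish the proof. ∎

### A.3 Proof of Theorem 1

(a) Let $k>m$, and condition on the training data and the draws. For each candidate $\Gamma$, the first $m$ rows of $A^\top\Gamma$ annihilate some $v\ne0$. For that $v$, the held-out values $v^\top\Gamma^\top X_a$ form a normal sample, possibly degenerate. By the Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990), the candidate passes with probability at most $2\exp(-2ht_{k,i}^2)$. Summing over the $K$ candidates and all $(k,i)$ gives at most $1/N$.

(b) We may assume $m\ge1$ and, by invariance, $\mu=0$ and $A=I$. Take $k=m$ and a fixed large $i$. Then $M/N_0\to\delta=1-\gamma/(1-1/i)$. By equation A.2 and continuity, lemma 4 applies to the training sample with one $a>0$ for all large $i$. Below, $S$, $G$ and $E$ refer to the training sample.

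*1. A good template is drawn.* With probability tending to one, $HS$ has rank $m$. Given such an $S$, the rows of $\Omega$ form a uniform frame in the space orthogonal to $\mathbf 1$ and $S$. So equation 2.1 has the conditional law specified in section A.2.

Let $[S']$ be the template nearest to $S'$. Take

$$\mathcal T=\{S':\|S'^\top HS'/N_0-I\|\le\varepsilon_N,\ |S'-[S']|\le\varepsilon_N\sqrt{N_0}\},$$

where $\varepsilon_N\to0$ slowly enough that $\mathbb P(S\in\mathcal T)\to1$. On $\mathcal T$, the posterior $\nu$ is proportional to $w(S')$ times the prior. Since $\|\Phi\|^2=O_P(N)$, we have $w([S'])=e^{o_P(N)}w(S')$ uniformly on $\mathcal T$.

Call a template $T$ *good* if $\|HT\|\le2\sqrt{N_0}$ and $s_{\min}(S^\top HT)\ge a'N_0/2$. With probability tending to one, $[S']$ is good for all $S'\in\mathcal A$. Lemma 4 thus gives

$$\frac{\int_{\mathcal T}1\{[S']\text{ good}\}\,w([S'])\,d\mathbb P(S')}{\int_{\mathcal T}w([S'])\,d\mathbb P(S')}\ge e^{-o_P(N)}.$$

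The image under $[\cdot]$ of the prior restricted to $\mathcal T$ is invariant under row permutations. It is therefore a mixture of uniform laws on types. So for some type, one draw from equation 2.2 is good with probability at least $e^{-o_P(N)}$. Among $\exp(N/i^2)$ draws, a good one appears with probability tending to one. Let $T$ be the first. It is conditionally independent of $G$ given $(S,E)$.

*2. Its coefficients.* Split $\Gamma$ into blocks, so that the fitted value is $HS\Gamma_1+HG\Gamma_2$. Put $V=(I-\Pi_G)HS$. The columns of $V$ lie in $E$ and are orthogonal to $HG$, so

$$V^\top HT=V^\top V\,\Gamma_1.$$

Since $\Pi_G$ is a uniform projection independent of $S$, we have $V^\top V/N_0\to\delta I$ in probability. Write
$$V=HS(S^\top HS)^{-1}V^\top V+V_\perp.$$
Given $(S,E)$, the law of $V_\perp$ is invariant under rotations of the $(d-m)$-dimensional complement of $HS$ in $E$. Hence $V_\perp^\top HT=o_P(N)$, and

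$$\Gamma_1=S^\top HT/N_0+o_P(1).$$

With probability tending to one, $s_{\min}(HG)/\sqrt{N_0}$ exceeds a positive constant. Then $s_{\min}(\Gamma_1)\ge a'/3$ and $\|\Gamma\|\le C_0$, where $C_0$ is the same for all large $i$.

*3. It is accepted.* For a unit vector $v$, the held-out projection has the law of $x^\top S_a+\tau z$, with $a'/3\le|x|\le C_0$ and $0\le\tau\le C_0$. By Cramér's theorem, none of these laws is normal. They form a weakly compact set, and the normal laws together with the point masses form a weakly closed set. So the Kolmogorov distance between the two sets is at least some $c_0>0$ that does not depend on $i$.

Half-spaces in $\mathbb R^m$ form a Vapnik-Chervonenkis class, so $\Delta(T)\ge c_0-o_P(1)$. There are at most $(N+1)^{(2\ell^2+1)^m}=e^{o(N)}$ types, so $t_{m,i}\to(2i)^{-1/2}$. Choose $i$ to make this limit less than $c_0$. Then $\mathbb P(\hat m\ge m)\to1$, and part (a) completes the proof. ∎

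### A.4 Proof of Theorem 2

It suffices to treat $m=1$, since the other sources can be simulated and appended as extra variables. Write $P=P_1$, let $s\in\mathbb R^N$ be the source, and put $u=Hs/|Hs|$. Put $\delta=1-\gamma$, and fix $\delta'$ with $\delta<\delta'<1-\gamma^*(P)$.

For a random unit vector or subspace in $\mathbf 1^\perp$, let $\mathrm{KL}(\cdot)$ be its divergence from the uniform law. Let $E_M$ be uniform among the subspaces of $\mathbf 1^\perp$ of codimension $M$ that contain $u$. Then $E$ has the law of $E_{n-d}$.

*1. The divergence is $o(N)$.* Let $M=\lfloor\delta'N\rfloor$. Build $\Phi$ from $E_M$ as in equation 2.1, with $n-1$ degrees of freedom, and let $E'$ be its kernel in $\mathbf 1^\perp$. Equation A.2 and lemma 3, with $\delta'$ in place of $\delta$, give

$$\mathrm{KL}(E')\le NF_M(0)=o(N).$$

A unit vector in $E_M$ is at distance at most $\sqrt\zeta\|W\|/s_{\min}(\Phi)$ from $E'$. This is $O(\sqrt\zeta)$ with probability tending to one, with a constant that depends only on $\delta'$. The polar factor $\Theta$ of the projection from $E_M$ to $E'$ is then an isometry that moves unit vectors by $O(\sqrt\zeta)$. Put $u'=\Theta u$.

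Measure conditional divergences from the uniform law on the sphere of the relevant subspace. Since $E'$ is independent of $u$ given $E_M$, the chain rule and convexity give

$$\mathrm{KL}(u)-\mathrm{KL}(E_M)=\mathrm{KL}(u\mid E_M)=\mathrm{KL}(u'\mid E_M,E')\ge\mathrm{KL}(u'\mid E')\ge\mathrm{KL}(u')-\mathrm{KL}(E'). \tag{A.5}$$

By data processing, $\mathrm{KL}(u)\le NJ_P$. Given $\eta>0$, choose a bounded Lipschitz function $g$ with $\int g\,dP-\log\mathbb Ee^{g(z)}\ge J_P-\eta$. For small $\zeta$, the event

$$N^{-1}\sum_ag(\sqrt N u'_a)\ge\int g\,dP-\eta$$

has probability tending to one.

Now suppose instead that $u'$ is uniform. An independent radius and mean turn $\sqrt Nu'$ into a standard gaussian vector, at distance $O(1)$ with probability at least $1/2$. By Chernoff's bound, the event then has probability at most $\exp\{-N(J_P-2\eta)+o(N)\}$.

Thus $\mathrm{KL}(u')\ge N(J_P-2\eta)-o(N)$. Since $\eta$ is arbitrary, equation A.5 gives $\mathrm{KL}(E_{\lfloor\delta'N\rfloor})=o(N)$.

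*2. The overlap vanishes.* Nest the subspaces by obtaining $E_{M+1}$ from $E_M$ through deleting a uniform direction $x$ in $E_M\cap u^\perp$. Then $\mathrm{KL}(E_{M+1})-\mathrm{KL}(E_M)$ is the conditional divergence of $x$ given $E_M$.

Let $\Sigma_M=\mathbb E(uu^\top\mid E_M)$, with largest eigenvalue $\lambda$ and corresponding unit eigenvector $e$. Put $\xi=(n-M)(x\cdot e)^2$. Its conditional mean is $1-\lambda+O(1/N)$. Under the uniform law its mean is one and its second moment is at most three, so $\log\mathbb Ee^{-t\xi}\le-t+3t^2/2$ for $t\ge0$. The variational formula for divergence with $t=\lambda/3$ gives

$$\mathrm{KL}(E_{M+1})-\mathrm{KL}(E_M)\ge\mathbb E\lambda^2/6-O(1/N).$$

We have $\lambda\ge|\Sigma_M|^2$. Also $\mathbb E|\Sigma_M|^2$ increases with $M$, because $\Sigma_M$ is a martingale. Summing over $n-d\le M<\lfloor\delta'N\rfloor$ and using step 1 gives $\mathbb E|\Sigma_{n-d}|^2\to0$. This says that $\mathbb E(u\cdot u^1)^2\to0$ for a posterior draw $u^1$ given $E$. Choose $\varepsilon_N\to0$ such that $\sqrt N\varepsilon_N\to\infty$ and $\mathbb P(|u\cdot u^1|>\varepsilon_N)\to0$.

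*3. Total variation.* Let $\rho$ be the density of $u$ with respect to the uniform law. The likelihood ratio $L$ of $E$ is the average of $\rho$ over the unit sphere of $E$.

Fix a small $\eta>0$, and choose $K_0$ with $\mathbb Es_1^41\{s_1^2>K_0\}<\eta^2$. Let $\mathcal T$ be the set of $s$ that satisfy

$$|Hs|^2\ge(1-\eta)N,\qquad|\bar s|\le N^{-1/2}\log N,\qquad\sum_as_a^41\{s_a^2>K_0\}\le\eta^2N.$$

Its probability tends to one. Let $\rho_{\mathcal T}$ be the subdensity of $u$ on $\{s\in\mathcal T\}$. Let $L'$ be $1\{s\in\mathcal T\}$ times the average of $\rho_{\mathcal T}(y)1\{|u\cdot y|\le\varepsilon_N\}$ over unit vectors $y\in E$. By step 2, $L'/L\to1$ in probability.

Given $u$, a uniform unit vector $y\in E$ has density $c_N\{1-(u\cdot y)^2\}^{-(n-d)/2}$ on the sphere of $\mathbf 1^\perp$. This is the ratio of the densities of one coordinate on the spheres of $\mathbb R^d$ and $\mathbb R^n$, so $c_N\to\sqrt\gamma$. Hence

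$$\mathbb EL'=c_N\,\mathbb E\big[(1-q^2)^{-(n-d)/2};\ |q|\le\varepsilon_N,\ s,s'\in\mathcal T\big], \tag{A.6}$$

where $q$ is the sample correlation of independent copies $s$ and $s'$. The variable $\sqrt Nq$ is asymptotically standard normal.

To check uniform integrability, let $N^{-1/2}\le x\le\varepsilon_N$ and $K=\eta/x$, so that $K\ge K_0$ for large $N$. We have

$$|s_as'_a|1\{|s_as'_a|>K\}\le K^{-1}\big(s_a^41\{s_a^2>K_0\}+s_a'^41\{s_a'^2>K_0\}\big).$$

So on $\mathcal T$ the products that exceed $K$ in modulus contribute at most $2\eta Nx$ to $\sum_as_as_a'$. The truncated products have mean at most $2\eta x$ in modulus and variance at most one. Bernstein's inequality gives

$$\mathbb P(|q|>x,\ s,s'\in\mathcal T)\le2\exp\Big\{-\frac{(1-6\eta)^2}{2(1+\eta)}Nx^2\Big\}.$$

Choose $\eta$ so that $(1-6\eta)^2/(1+\eta)>\delta$. The integrand in equation A.6 is then uniformly integrable, and
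$$\mathbb EL'\to\sqrt\gamma\,\mathbb Ee^{\delta z^2/2}=1.$$

Also $\mathbb E(1/L)\le1$. On events of probability tending to one we have $L\le(1+o(1))L'$, so the integral of $L+1/L-2\ge0$ over these events tends to zero. Therefore $L\to1$ in probability, and the total variation distance $\mathbb E(1-1/L)_+$ tends to zero. This proves (a).

*4. Arbitrary selectors.* The full affine group is not amenable, so (b) needs a further argument. Consider the maps $X\mapsto X\Lambda+\mathbf 1\mu^\top$, with $\Lambda$ upper triangular with positive diagonal. They form a solvable, hence amenable, group that preserves both models.

By the Hunt-Stein theorem (Bondar & Milnes, 1981; Lehmann & Romano, 2005), the test $1\{\tilde m=1\}$ can be replaced by a test invariant under this group. The replacement does not increase the maximal size or decrease the minimal power. An invariant test is a function of the Gram-Schmidt frame $(e_1,\dots,e_d)$ of $HX$, which is uniform for gaussian data.

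Define a *reference law* for $(s,e_1,\dots,e_d)$ by drawing $s$, then $E$, and then a uniform frame of $E$. By part (a), a test of the frame with vanishing size has vanishing power under this law. It remains to find a random mixing matrix, independent of the sources, whose law for $(s,e_1,\dots,e_d)$ is contiguous to the reference law.

Take the columns of $X$ to be $\theta_js+g_j$ for $j<d$, where the $g_j$ are the gaussian sources. Take the last column to be $s$ with a random sign. Let the $B_j$ be independent with law $\mathrm{Beta}((d-j)/2,(n-d)/2)$. Draw the coefficients successively as

$$\theta_j\sim N\Big(0,\frac{B_j^{-1}-1}{\sigma_{j-1}}\Big),\qquad\sigma_j=\frac{n-j}{1+\theta_1^2+\dots+\theta_j^2}.$$

Let $y_j$ be the component of $Hs$ orthogonal to $e_1,\dots,e_j$, and put $\varrho_j=|y_j|^2/\sigma_j$. Condition on $s$, on the earlier $e$'s and $\theta$'s, and on $B_j$. Then $e_j$ is the direction of a centered gaussian vector in dimension $n-j+1$. Its variance is $1+\varrho_{j-1}(B_j^{-1}-1)$ along $y_{j-1}$ and one in the other directions.

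If $\varrho_{j-1}$ were one, then after averaging over $B_j$ this would be exactly the reference transition, because $B_j\chi^2_{n-j}$ has the law of $\chi^2_{d-j}$. The last vector $e_d$ has the same conditional law in both models. By the chain rule, convexity and data processing, the divergence between the two laws given $s$ is at most

$$\frac12\sum_{j=0}^{d-2}\mathbb E(\varrho_j-1-\log\varrho_j\mid s)\le\frac12\sum_{j=0}^{d-2}\mathbb E\{\varrho_j(1-\varrho_j^{-1})^2\mid s\}. \tag{A.7}$$

Suppose that $\big||Hs|^2/n-1\big|\le K_1/\sqrt n$. The term $j=0$ is then $O(1/n)$. For $j\ge1$ put $\theta=(\theta_1^2+\dots+\theta_j^2)^{1/2}$. Rotate the first $j$ columns so that only one contains $s$, and project out the other $j-1$. If $\omega$ is the length of what remains of $Hs$, then

$$\frac1{|y_j|^2}=\frac1{\omega^2}+\frac{(\theta+z/\omega)^2}{\chi^2_{n-j}},\qquad\frac{\omega^2}{|Hs|^2}\sim\mathrm{Beta}\Big(\frac{n-j+1}2,\frac{j-1}2\Big).$$

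Here $\omega$, $z$ and $\chi^2_{n-j}$ are independent, and $\omega=|Hs|$ when $j=1$.

Since $n-j$ is of order $n$, it follows that $\varrho_j^{-1}-1=O(n^{-1/2})$ in $L^4$, uniformly in $j$ and $\theta$. Treating the cases $|z|\le\theta\omega/2$ and $|z|>\theta\omega/2$ separately gives
$$\varrho_j\le(\omega^2+4\chi^2_{n-j}+4z^2)/(n-j),$$
which is bounded in $L^2$. So every term in equation A.7 is $O(1/n)$, and the sum is bounded by a constant that depends on $K_1$.

By the fourth moment assumption, the condition on $s$ holds with probability arbitrarily close to one when $K_1$ is large. Bounded divergence on such sets implies contiguity. This proves (b). ∎

### A.5 Proof of Theorem 3

Put $p=\mathbb P(|z|>B)$ and $t=r/(1+r)$. The function $\delta\log(1+r/\delta)$ is concave in $\delta$ and is at least $\delta\log(1+r)$ for $\delta\le1$. Hence

$$\frac\gamma2\{-\log(1-t)-t\}\le b_\gamma(r)\le-\frac\gamma2\log(1-t). \tag{A.8}$$

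We also use $\mathbb P(z>y)\le e^{-(y^2-x^2)/2}\,\mathbb P(z>x)$ for $y\ge x\ge0$.

*Lower bound.* Let $s$ have a law $P\in\mathcal P_B$. Take $1-t=(B\log B)^{-2}$ and $a=(B\sqrt{\log B})^{-1}$, and put $y=\sqrt t\,s+\sqrt{1-t}\,z$. Conditioning on $s$ gives
$$\mathbb P(|y|>B+a)\le B^{-1/2}\,\mathbb P(|y|>B).$$
On the other hand, $\mathbb P(|z|>B+a)\sim p$.

If an event has probabilities $x$ and $x'$ under two laws, their divergence is at least $x\log(x/x')-x+x'$. If $\mathbb P(|y|>B)\ge3p$, this gives $J_P(r)\ge p$. Otherwise $\mathbb P(|y|>B+a)=o(p)$, and $J_P(r)\ge(1-o(1))p$. Equation A.8 now yields $\gamma^*(P)\ge(1-o(1))p/\log B$, uniformly in $P$.

*Upper bound.* Let $P$ have density proportional to $e^{-\sigma^2x^2/2}$ on $[-B,B]$, with $\sigma^2=1-O(B^2p)$ chosen to make the variance one. Comparison with $N(0,\sigma^{-2})$ gives $J_P(r)\le J_P\le(1+o(1))p$.

The density of $P$ with respect to $N(0,1)$ is $1+g$, where $g(x)=-1\{|x|>B\}+O(B^4p)$ uniformly. Let $z$ and $z'$ be jointly standard normal with correlation $t$. The chi-square bound for divergence gives

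$$J_P(r)\le\chi(t):=\mathbb Eg(z)g(z')\le2pe^{-B^2(1-t)/4}+O(B^8p^2).$$

Put $1-t_0=4B^{-2}\log B$, so that $\chi(t_0)=O(p/B)$. By the Hermite expansion, $\chi$ is a power series with nonnegative coefficients and no terms of degree below three. Hence $\chi(t)=O(t^2p/B)$ for $t\le t_0$.

Fix $\varepsilon>0$ and let $\gamma=(1+\varepsilon)p/\log B$, with $B$ large. For $t\le t_0$, equation A.8 gives $b_\gamma(r)\ge\gamma t^2/4\ge J_P(r)$. For $t\ge t_0$, it gives $b_\gamma(r)\ge(1+\varepsilon/2)p\ge J_P(r)$. Thus $\gamma^*(P)\le\gamma$. ∎
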